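\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{A Direct Approach to Consistency\\ in the Semiparametric Density Ratio Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional causal inference needs reliable estimates of entire
counterfactual distributions. Zhang, Reid and Sun obtain such estimates by
maximizing an empirical likelihood (EL) under a density ratio model (DRM), and
their main theorem states that the maximizer is consistent. Their proof passes
to limits of subsequences of fitted distributions and refers to earlier work
for the limit of the likelihood. In this paper, we prove the theorem from one
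finite-sample inequality, which follows from $e^x\ge 1+x$ and the zero-mean
constraint on the baseline distribution. The argument needs no Lagrange
multipliers, no selection of subsequences and no separate identifiability
theorem. It gives almost sure convergence for every bounded measurable basis
function, hence for every continuous one on a compact response space. An example
shows that the theorem fails if the basis function is left unrestricted.
\end{abstract}

\section{Introduction}

A treatment can change the spread and the tails of an outcome as well as its
mean. The density ratio model (DRM) \citep{anderson1979} describes such changes
through exponential tilts of one unknown baseline distribution, which can be
fitted by empirical likelihood (EL) \citep{owen2001}. Consistency of the fit is
not automatic, since every observation brings a new unknown weight.

Several studies let the tilt depend on covariates. For example,
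\citet{luo2012}, \citet{diao2012} and \citet{huang2014} consider tilts that are
linear in the response. \citet{lang2026} obtain error bounds for a nonparametric
tilt, under a different normalization, from an expansion of the profile
likelihood and a tail bound for $U$-processes. \citet{zhang2024} model
counterfactual distributions with a general basis function and a centered
baseline, and their Theorem~4.1 gives consistency. Its proof follows
\citet{murphy1997}. It builds comparison weights from the Lagrange equations,
extracts limits by Helly's theorem, identifies the limiting log-likelihood ratio
with a Kullback--Leibler divergence, and applies an identifiability theorem. The
third step is the delicate one, because weak convergence of a fitted
distribution does not determine the limit of its average log-weight. For this
step the reader is referred to \citet{murphy1997}.

In this paper, we avoid taking any limit of the likelihood. We compare the fitted
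weights with explicit weights on the same $n$ responses. The zero-mean
constraint splits a lower bound on the loss of likelihood into two nonnegative
terms, one for the error in the weights and one for the error in the tilt. Both
are bounded by the score at the explicit weights, which vanishes by the law of
large numbers. Thus one short calculation with finite sums replaces the
compactness, limit and identifiability arguments.

The ingredients have precedents. \citet{rigollet2022} play curvature against the
score at the truth in entropic optimal transport, after first bounding the fitted
potentials; we need no such bound on the fitted weights. Comparing the gaps in
Jensen's inequality under two comparable measures is the perturbation argument
of \citet{holley1987}; see also \citet{dragomir2006}. Our explicit weights are a
variant of those of \citet{zhang2024}, adjusted by linear calibration
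\citep{deville1992}.

\section{The problem setup}
\label{sec:setup}

Let $Y\in\mathcal Y\subseteq\R$ be the response, and let $Z=(X,A)$ collect the
covariates $X\in\mathcal X$ and the treatment $A\in\{1,\dots,K\}$. We observe
independent copies $(Z_i,Y_i)$, $i=1,\dots,n$, and each treatment has positive
probability. Given a basis function $q:\mathcal Y\to\R^d$ and a known function
$\beta$, both measurable, write
\[
b_\theta(z)=\beta(x;\theta_a),\qquad z=(x,a),\quad
\theta=(\theta_1,\dots,\theta_K)\in\Theta=\mathcal B^K .
\]
The DRM states that, for some $\theta^*\in\Theta$ and some baseline $G_0^*$ with
$\int q\,\dd G_0^*=0$, the distribution of $Y$ given $Z=z$ has density
\begin{equation}\label{eq:drm}
f_*(z,y)=\exp\{b_{\theta^*}(z)^\top q(y)-\psi_*(b_{\theta^*}(z))\},
\qquad \psi_*(b)=\log\int e^{b^\top q}\,\dd G_0^*,
\end{equation}
with respect to $G_0^*$. The usual causal assumptions identify these
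distributions with the conditional counterfactual ones, and play no other role.

\subsection{Assumptions for consistent estimation}
\label{sec:assumptions}

\citet{zhang2024} take $\beta$ smooth in $\theta_k$ and the elements of $q$
linearly independent. Their theorem further requires that (i) $\mathcal X$ is
bounded and $\mathcal Y$ and $\mathcal B$ are compact; (ii) $\beta(\cdot;\theta_k)$
determines $\theta_k$; and (iii) the functions $\beta(\cdot;\theta_k)$ form a
uniformly bounded Glivenko--Cantelli class. We use the following.

\paragraph{Compactness}
The set $\mathcal B$ is compact, and $\beta(x;\cdot)$ is continuous for each $x$.

\paragraph{Nondegeneracy}
If $b^\top q=0$ almost surely under $G_0^*$, then $b=0$. If
$b_\theta(Z)=b_{\theta^*}(Z)$ almost surely, then $\theta=\theta^*$. These are
linear independence and condition (ii), understood up to null sets, about which
the data carry no information.

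\paragraph{Boundedness}
There is $R<\infty$ such that $|b_\theta(z)|\le R$ and $|q(y)|\le R$ for all
$\theta$, $z$ and $y$, where $|\cdot|$ is the Euclidean norm.

\medskip
The bound on $b_\theta$ is part of (iii). The bound on $q$ is not written out by
\citet{zhang2024}. It follows from (i) when $q$ is continuous on $\mathcal Y$,
and each of their basis functions is continuous wherever it is defined.
Theorem~\ref{thm:example} shows that their statement is false if no such
restriction on $q$ is understood.

\section{Empirical likelihood inference}

Write $q_j=q(Y_j)$. For a probability vector $p=(p_1,\dots,p_n)$, let
$\psi_p(b)=\log\sum_j p_je^{b^\top q_j}$. We call $p$ \textbf{feasible} if its
entries are positive and $\sum_jp_jq_j=0$. With the normalizing constants
substituted, the log-EL of \citet{zhang2024} is
\[
\ell(\theta,p)=\sum_i\bigl\{\log p_i+b_\theta(Z_i)^\top q_i
-\psi_p(b_\theta(Z_i))\bigr\}.
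\]
A maximum EL estimator (MELE) is a pair $(\widehat\theta,\widehat p)$ that
maximizes $\ell$ over $\theta\in\Theta$ and feasible $p$; profiling out $p$ first
gives the same estimator. The fitted baseline is
$\widehat G_0(y)=\sum_j\widehat p_j\one(Y_j\le y)$. A MELE exists as soon as some
$p$ is feasible, since $e^\ell$ extends continuously to the compact closure of
its domain and vanishes when a weight is zero.

\subsection{A finite-sample inequality}

We compare an arbitrary fit $(\theta,p)$ with a reference fit $(\theta^*,r)$. Put
$b_i^*=b_{\theta^*}(Z_i)$ and $\delta_\theta=b_\theta-b_{\theta^*}$, and define
$f_r$ by \eqref{eq:drm} with $\psi_r$ in place of $\psi_*$. Both $f_r$ and $f_*$
take values in $[\kappa,1/\kappa]$, where $\kappa=e^{-2R^2}$. The scores for the
tilt and for the weights at the reference fit are measured by
\[
S=\sup_{\theta\in\Theta}\Bigl|\frac1n\sum_i\delta_\theta(Z_i)^\top
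\{q_i-\nabla\psi_r(b_i^*)\}\Bigr|,
\qquad
\varepsilon=\max_j\Bigl|\frac1{nr_j}-\frac1n\sum_if_r(Z_i,Y_j)\Bigr|.
\]
Neither depends on $(\theta,p)$. Let $D(r\|p)=\sum_jr_j\log(r_j/p_j)$.

\begin{theorem}\label{thm:inequality}
Under the boundedness assumption, for any data, any $\theta\in\Theta$ and any
feasible $p$ and $r$,
\begin{equation}\label{eq:main}
\frac{\ell(\theta,p)-\ell(\theta^*,r)}{n}\le S+2\varepsilon
-(\kappa-\varepsilon)D(r\|p)-\frac\kappa n\sum_i\psi_p(\delta_\theta(Z_i)).
\end{equation}
\end{theorem}

Here $D(r\|p)\ge0$. Also $\psi_p\ge0$, because
$\sum_jp_je^{b^\top q_j}\ge\sum_jp_j(1+b^\top q_j)=1$. So when $S$ and
$\varepsilon$ are small, both error terms are small for every fit whose
likelihood is at least that of the reference.

\subsection{Theoretical properties}

The next result is Theorem~4.1 of \citet{zhang2024}, with almost sure
convergence. All proofs are given in the supplementary material below.

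\begin{theorem}\label{thm:consistency}
Under the assumptions in Section~\ref{sec:setup}, with probability one a MELE
exists for all large $n$, and every sequence of MELEs satisfies
\[
\widehat\theta\to\theta^*,\qquad \sup_y|\widehat G_0(y)-G_0^*(y)|\to0 .
\]
\end{theorem}

The baseline may be discrete, continuous or mixed, and $q$ may be discontinuous.
The proof also covers fixed group sizes $n_k$ with $n_k/n\to\rho_k>0$: apply the
laws of large numbers within each group, and take expectations with
$\mathbb P(A=k)=\rho_k$.

The last result only serves to justify the bound on $q$. It is not used in the
proof of consistency.

\begin{theorem}\label{thm:example}
There is a DRM satisfying (i)--(iii), compactness and nondegeneracy, with $\beta$
linear in $\theta_k$ and with $q$ unbounded but square integrable under $G_0^*$
and all its tilts in the model, for which $\widehat\theta$ does not converge to
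$\theta^*$ in probability.
\end{theorem}

\section{Discussion}

The zero-mean constraint was introduced to make the DRM identifiable. Used in the
finite sample, it also separates the error in the baseline from the error in the
tilt. The proof then needs only one fact about the estimator: that it is a
feasible fit with log-EL at least $\ell(\theta^*,r)-o(n)$. It therefore applies
equally to approximate maximizers and to maximizers on the boundary of $\Theta$.

One limitation is that $\kappa$ is exponentially small in $R^2$, so
\eqref{eq:main} is not a practical error bound. Another is that unbounded basis
functions are excluded. By Theorem~\ref{thm:example}, finite second moments are
not enough to admit them, and we have not determined which tail conditions are.

\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:inequality}]
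Write $\delta_i=\delta_\theta(Z_i)$, $v_j=\log(p_j/r_j)$ and
$D=D(r\|p)=-\sum_jr_jv_j$. Define
\[
\pi_{ij}=r_jf_r(Z_i,Y_j),\qquad
L_{ij}=v_j+\delta_i^\top q_j-c_i,\qquad
c_i=\psi_p(b_i^*+\delta_i)-\psi_r(b_i^*).
\]
Given $Z_i$, the fits $(\theta^*,r)$ and $(\theta,p)$ assign to the $j$th response
the probabilities $\pi_{ij}$ and $\pi_{ij}e^{L_{ij}}$. Hence both sum to one over
$j$, and $\ell(\theta,p)-\ell(\theta^*,r)=\sum_iL_{ii}$.

Since $e^x-1-x\ge0$, $\pi_{ij}\ge\kappa r_j$ and $\sum_jr_jq_j=0$,
\begin{align}
-\sum_j\pi_{ij}L_{ij}
&=\sum_j\pi_{ij}(e^{L_{ij}}-1-L_{ij})
\ge\kappa\sum_jr_j(e^{L_{ij}}-1-L_{ij})\nonumber\\
&=\kappa\bigl\{e^{\psi_p(\delta_i)-c_i}-1+c_i+D\bigr\}
\ge\kappa\{\psi_p(\delta_i)+D\}.\label{eq:curvature}
\end{align}
Next, $\sum_j\pi_{ij}q_j=\nabla\psi_r(b_i^*)$, and the $c_i$ cancel in
\begin{align}
\frac1n\sum_i\Bigl(L_{ii}-\sum_j\pi_{ij}L_{ij}\Bigr)
&=\frac1n\sum_i\delta_i^\top\{q_i-\nabla\psi_r(b_i^*)\}
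+\sum_jr_jv_j\Bigl\{\frac1{nr_j}-\frac1n\sum_if_r(Z_i,Y_j)\Bigr\}\nonumber\\
&\le S+\varepsilon(2+D),\label{eq:score}
\end{align}
where we used $\sum_jr_j|v_j|\le\sum_jr_j(2e^{v_j}-v_j)=2+D$. Subtracting the
average of \eqref{eq:curvature} over $i$ from \eqref{eq:score} gives
\eqref{eq:main}.
\end{proof}

We now use three textbook facts.
\begin{itemize}
\item[(U)] \emph{Uniform law of large numbers.} Let $g_t(z,y)$ be uniformly
bounded, measurable in $(z,y)$, and continuous in $t$ on a compact Euclidean set.
Then $n^{-1}\sum_ig_t(Z_i,Y_i)\to\E g_t(Z,Y)$ uniformly in $t$, almost surely
\citep[Example~19.8]{vaart1998}.
\item[(GC)] \emph{Glivenko--Cantelli theorem.} The same conclusion holds for
$g_t(y)=g(y)\one(y\le t)$, $t\in\R$, with $g\ge0$ bounded and measurable
\citep[Theorem~19.4, with the brackets of Example~19.6 multiplied by
$g$]{vaart1998}.
\item[(P)] \emph{Pinsker's inequality.} Probability vectors satisfy
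$\|p-r\|_1^2\le2D(r\|p)$ \citep[Lemma~2.5]{tsybakov2009}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
We apply (U) and (GC) to finitely many fixed families, so all limits below hold
on one event of probability one.

\emph{We first choose the reference weights.} The marginal density of $Y$ with
respect to $G_0^*$ is $m(y)=\E f_*(Z,y)\in[\kappa,1/\kappa]$. With
$w_j=1/\{n\,m(Y_j)\}$, the sum $\sum_jw_jg(Y_j)$ is therefore a sample mean with
expectation $\int g\,\dd G_0^*$. In particular, $\sum_jw_j\to1$,
$\sum_jw_jq_j\to0$, and $\sum_jw_jq_jq_j^\top$ has a limit that is positive
definite by nondegeneracy. For large $n$, set
\[
\lambda=\Bigl(\sum_jw_jq_jq_j^\top\Bigr)^{-1}\sum_jw_jq_j,
\qquad
r_j=\frac{w_j(1-\lambda^\top q_j)}{\sum_iw_i(1-\lambda^\top q_i)}.
\]
Then $\sum_jr_jq_j=0$, and $\max_j|r_j/w_j-1|\to0$ because $\lambda\to0$. Thus
$\|r-w\|_1\to0$, and for large $n$ the vector $r$ is feasible and a MELE exists.

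By (U), the sums $\sum_jw_je^{b^\top q_j}$ and $\sum_jw_jq_je^{b^\top q_j}$
converge to the corresponding $G_0^*$-integrals uniformly on $|b|\le2R$, and the
first integral is at least $\kappa$. Replacing $w$ by $p$ changes these sums by
$O(\|p-w\|_1)$. So, for any sequence of probability vectors $p$,
\begin{equation}\label{eq:psi}
\|p-w\|_1\to0\quad\Longrightarrow\quad
\psi_p\to\psi_*\ \text{ and }\ \nabla\psi_p\to\nabla\psi_*
\ \text{ uniformly on }|b|\le2R.
\end{equation}

\emph{We next show that the scores vanish.} By \eqref{eq:psi}, we may replace
$\psi_r$ by $\psi_*$ in $S$ and $\varepsilon$, with error $o(1)$. As
$\nabla\psi_*(b_i^*)=\E(q_i\mid Z_i)$, the summands in $S$ then have mean zero,
and (U) with index $\theta$ gives $S\to0$. The density $f_*(z,y)$ depends on $y$
only through $t=q(y)$, so (U) with index $|t|\le R$ gives
$n^{-1}\sum_if_*(Z_i,y)\to m(y)$ uniformly in $y$. Since also
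$\max_j|1/(nr_j)-m(Y_j)|\to0$, we get $\varepsilon\to0$.

\emph{Finally, we apply the inequality.} At a MELE, the left side of
\eqref{eq:main} is nonnegative. So are $D(r\|\widehat p)$ and
$\psi_{\widehat p}$, and therefore
\begin{equation}\label{eq:limits}
D(r\|\widehat p)\to0,\qquad
\frac1n\sum_i\psi_{\widehat p}(\delta_{\widehat\theta}(Z_i))\to0 .
\end{equation}
The first limit and (P) give $\|\widehat p-w\|_1\to0$. By (GC) with $g=1/m$,
\[
\sup_y|\widehat G_0(y)-G_0^*(y)|\le\|\widehat p-w\|_1
+\sup_y\Bigl|\sum_jw_j\one(Y_j\le y)-G_0^*(y)\Bigr|\to0 .
\]
By \eqref{eq:psi}, we may now replace $\psi_{\widehat p}$ by $\psi_*$ in the
second limit in \eqref{eq:limits}. Then (U) gives $J(\widehat\theta)\to0$, where
$J(\theta)=\E\,\psi_*(\delta_\theta(Z))$ is continuous by dominated convergence.
We have $\psi_*(0)=0$, and for $b\ne0$ nondegeneracy gives
\[
e^{\psi_*(b)}=\int e^{b^\top q}\,\dd G_0^*>\int(1+b^\top q)\,\dd G_0^*=1 .
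\]
If $\theta\ne\theta^*$, then $\delta_\theta(Z)\ne0$ with positive probability, so
$J(\theta)>0$. As $\Theta$ is compact, $J$ is bounded away from zero outside each
neighborhood of $\theta^*$. Hence $\widehat\theta\to\theta^*$.
\end{proof}

\section{An additional example with an unbounded basis function}

EL can meet a false moment constraint cheaply by shifting a little weight to
extreme observations; compare \citet{schennach2007}. In the following example
this is cheaper than meeting the true constraint.

\begin{proof}[Proof of Theorem~\ref{thm:example}]
We build a finite measure $\nu$ on points $(s,t)\in\R^2$. Level $l\ge1$ consists
of mass $10^{-3l}$ at $10^l(1,3^l)$ and mass $10^{-3l-2}$ at $10^l(1,0)$.
Together these levels have finite second moments, and their first moment
$\mu=(\mu_1,\mu_2)$ has positive coordinates. Level $0$ is a unit mass at $-\mu$,
so $\nu$ is centered. Let $q$ be a bijection from the compact set
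$\mathcal Y=\{0,1,\frac12,\frac13,\dots\}$ to the atoms of $\nu$, and let $G_0^*$
make the distribution of $q$ proportional to $\nu$. Take any bounded
$\mathcal X$, $\beta(x;\theta_k)=(-\theta_k,0)^\top$, $\mathcal B=\{1,2\}$ and
$\theta^*=(2,\dots,2)$. The stated conditions hold, and the $q_i=(s_i,t_i)$ are
independent with distribution $c\,e^{-2s}\,\dd\nu$ for a constant $c>0$.

At $\theta=(\tau,\dots,\tau)$, substitute the probability vector
$u_i\propto p_ie^{-\tau s_i}$. Then $\sup_p\ell=-n\log n-nC_\tau$, where
\[
C_\tau=\inf\Bigl\{D(\bar u\|u):\ \sum_iu_ie^{\tau s_i}q_i=0\Bigr\},
\qquad \bar u=(1/n,\dots,1/n).
\]
Put $a=10^L$ and $n=\lceil e^{3a}\rceil$, and let $L\to\infty$. Every assertion
about the sample below holds with probability tending to one. It suffices to
show that $C_1<C_2$, since then $\widehat\theta\ne\theta^*$ and $\Theta$ is
finite. Each atom of level $L$ has probability at least $c\,10^{-3L-2}e^{-2a}$,
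while the higher levels have total probability at most $c\,e^{-20a}$. So both
atoms of level $L$ are observed, and no higher level is.

For $\tau=1$, we have $\E(e^{s_i}q_i)\le c(1-e^{\mu_1})\mu<0$ coordinatewise. By
the law of large numbers,
\[
-\frac1n\sum_ie^{s_i}q_i=\xi(1,0)+\eta(1,3^L)
\quad\text{with }\xi,\eta>0\text{ and }\xi+\eta\le a .
\]
Starting from $\bar u$, add weight $\xi/(ae^a)$ to an observation at $a(1,0)$ and
weight $\eta/(ae^a)$ to one at $a(1,3^L)$, and renormalize. The result meets the
constraint, so $C_1\le\log(1+e^{-a})\le e^{-a}$.

For $\tau=2$, let $g(s,t)=e^{2s}(t-3^Ls)$ on the levels below $L$, and $g=0$
elsewhere. Then $|g|\le e^{0.3a}$ for large $L$. Since $t-3^Ls\le0$ on level $L$,
every $u$ meeting the constraint has $\sum_iu_ig(q_i)\ge0$. On the other hand,
because $\nu$ is centered,
\begin{align*}
\E g(q_i)&=-c\sum_{l\ge L}\bigl\{100^{-l}(3^l-3^L)-100^{-l-1}3^L\bigr\}\\
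&=-c\sum_{l>L}100^{-l}(3^l-2\cdot3^L)\le-c\,100^{-L-1}.
\end{align*}
The sample mean of $g$ has standard deviation at most $e^{-1.2a}$, so it lies
below $-e^{-0.1a}$ by Chebyshev's inequality. Hence
$\|u-\bar u\|_1\ge e^{-0.4a}$ for every such $u$, and (P) gives
$C_2\ge e^{-0.8a}/2>C_1$.
\end{proof}

\end{document}
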